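# NORMATIVE PROPERTIES OF TWO-STAGE CHOICE PROCEDURES: A CORRECTED CLASSIFICATION WITH A SHORTER PROOF

Claude

*Autonomous unpublished manuscript*

A theorem of Shvydun tabulates which of eight normative conditions hold for superpositions of two out of 28 choice procedures. The table is not correct as printed. We decide all of its entries by a self-contained argument that treats procedures in classes, and we list the entries that must be changed. The result uses explicit conventions: ties in elimination rules are handled symmetrically, the super-threshold rule uses the mean, and a procedure with a parameter satisfies a condition if it does so for every value of the parameter.

## Introduction

A two-stage procedure applies one choice rule to a set of alternatives and a second rule to the survivors. Shvydun [1] described 28 rules and eight normative conditions. Theorem 2 of [2] states, in Table 4 of that paper, which conditions hold for their superpositions. Its proof runs through the pairs of rules and repeatedly appeals to the one-stage analysis in [1].

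That theorem cannot be proved literally. The pair "Copeland rule 1 – Nanson rule" is listed both as monotone and as non-monotone. The pair "Fishburn rule – Condorcet winner" is listed as hereditary, yet for the orders $xab,xab,abx,bxa$ it chooses $x$ from $\{x,a,b\}$ and nothing from $\{x,b\}$.

We therefore prove a corrected theorem that covers every pair and every condition of the original table. Three observations shorten the proof.

1. If the first stage leaves one alternative, a pair, or a symmetric cycle, the identity of the second rule hardly matters.
2. Adding an order together with its reverse changes positional scores but not majority margins. The two kinds of rule can thus be controlled independently.
3. Most positive entries hold because improving a chosen alternative can only shrink the first-stage choice.

Monotonicity still needs a table of small graphs, because the true answer is irregular there. No result of [1] or [2] is assumed.

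After a short survey we give the definitions and state the theorem. The proof is in Appendix 1.

## A survey of the literature

Aizerman and Aleskerov [3] studied which rationality conditions survive superposition. The classification considered here is due to Shvydun [2], and we know of no other proof of it. Three profiles from [2] are reused below and marked. Related questions are treated for run-off combinations of voting rules in [4] and for multi-stage committee rules in [5].

The basic tools are classical. The realization of graphs by profiles is due to McGarvey [6]. Reversed pairs of orders are the reversal components of Saari [7]. The non-monotonicity of elimination by scores goes back to Smith [8]. Monotonicity of one-stage majority-based rules was studied by Fishburn [9], and weakly stable and $k$-stable sets by Subochev [10]. What we need of these ideas is proved below.

## Two-stage superposition choice procedures

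A profile is a finite list of linear orders, written best first. The numbers of orders and of alternatives are unrestricted. A rule applied to a presentation $X$ uses the profile restricted to $X$.

The *margin* $m(u,v)$ is the number of orders with $u$ above $v$ minus the number with $v$ above $u$. We write $u\to v$ ("$u$ beats $v$") if it is positive, and $u\sim v$ if it is zero. The *contours* of $u$ in $X$ are $D(u)=\{v:v\to u\}$ and $L(u)=\{v:u\to v\}$. A *source* is an alternative with $D(u)=\emptyset$. The *Borda score* of $u$ is $\sum_v m(u,v)$.

**Table 1. The rules $F_1,\dots,F_{28}$ of [1]**

| № | Choice |
|---|---|
| 1 | The alternative that is first in more than half of the orders, if any |
| 2, 3, 4 | Most first places; fewest last places; most places among the top $q\ge2$ |
| 5 | Rule 1 applied to the two alternatives with most first places |
| 6, 11 | Delete the alternatives with fewest first places (6) or most last places (11) until rule 1 gives a winner |
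| 7, 8 | Greatest Borda score; the Condorcet winner if any, otherwise rule 7 |
| 9, 10 | Delete the alternatives with least (9) or non-positive (10) Borda score until all scores are equal |
| 12, 13, 14, 21 | The union of the inclusion-minimal non-empty sets $Q$ that are *dominant* (12): each member beats each outsider; *undominated* (13): no outsider beats a member; *stable* (14, 21): each outsider beating a member is reached from $Q$ by a path of length at most $k$, with $k=1$ in rule 14 and $k\ge2$ in rule 21 |
| 15–18 | The alternatives $v$ that no $u$ *eliminates*. Elimination means $D(u)\subsetneq D(v)$ (15); $L(u)\supsetneq L(v)$ (16); $u\to v$ and $D(u)\subsetneq D(v)$ (17); $D(u)\subseteq D(v)$ and $L(u)\supseteq L(v)$, not both equalities (18) |
| 19, 20 | The Condorcet winner, which beats all others, if any; the core, which is the set of sources |
| 22 | Lexicographically fewest last places, second-last places, and so on |
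| 23, 24, 25 | Greatest $\lvert L\rvert-\lvert D\rvert$; greatest $\lvert L\rvert$; least $\lvert D\rvert$ |
| 26 | All $u$ with $\varphi(u)\ge V(X)$ |
| 27, 28 | Least $\max_{v\ne u}m(v,u)$ (the two rules coincide) |

The two-stage procedure $(i,j)$ is $G(X)=F_j(F_i(X))$, with $F_j(\emptyset)=\emptyset$. Some details must be fixed before every entry has a definite truth value.

*Note 1.* Alternatives tied for deletion are deleted together, so rules 6 and 11 may choose nothing. In rule 5, all alternatives tied with the second best enter the final round.

*Note 2.* In rule 26, $\varphi$ is a numerical criterion given along with the profile. Table 4 of [2] says only that the threshold depends on $X$. We take $V(X)$ to be the mean of $\varphi$ on $X$.

*Note 3.* The parameters $q$ and $k$ are part of the input. A positive entry is proved for all their values. A negative entry means that some value gives a counterexample.

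*Note 4.* Minimality is by inclusion, as defined in [1]. The example in §365.1 of [2] appears to use least cardinality instead.

A *lift* of $x$ moves $x$ up in some orders or increases $\varphi(x)$, or both, and changes nothing else. Primes denote objects after a lift. The conditions are as follows.

- **H** (heredity): $G(X)\cap Y\subseteq G(Y)$ for $Y\subseteq X$.
- **C** (concordance): $G(X)\cap G(Y)\subseteq G(X\cup Y)$.
- **O** (outcast): $G(X)\subseteq Y\subseteq X$ implies $G(Y)=G(X)$.
- **ACA** (Arrow's choice axiom): for $Y\subseteq X$, $G(Y)=G(X)\cap Y$ whenever $G(X)$ is empty or meets $Y$.
- **M1** (monotonicity 1): if $x\in G(X)$ is lifted, then $x\in G'(X)$.
- **M2** (monotonicity 2): if $x,y\in G(X)$ are distinct, then $x\in G(X\setminus\{y\})$.
- **SM** (strict monotonicity): after a lift of $x$, $G'(X)$ is $G(X)$, $\{x\}$ or $G(X)\cup\{x\}$.
- **NC** (non-compensation): $G(X)=F_{22}(X)$.

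The last two are stated in the form in which [2] tests them. We group the rules other than the core into five classes:

$$\mathcal P=\{2,3,4,22,26\},\qquad \mathcal E=\{5,6,11\},\qquad \mathcal K=\{1,19\},$$
$$\mathcal B=\{7,8,9,10,27,28\},\qquad \mathcal M=\{12,\dots,18,21,23,24,25\}.$$

## A study of the properties of two-stage choice procedures

Call $(i,j)$ *admissible* unless $i\in\mathcal K$, or $i=12$ and $j\in\mathcal K\cup\mathcal M\cup\{20\}$, or $i=13$ and $j\in\{12,13,14,19,20\}$. The 709 admissible pairs include all pairs in Table 4 of [2].

**Theorem.** *Under Notes 1–4, an admissible procedure $(i,j)$ satisfies none of **O**, **ACA**, **SM**, **NC**. Moreover:*

1. ***H** holds if and only if $i=20$ and $j\in\mathcal B\cup\mathcal M\cup\{20\}$, or $i=17$ and $j\in\mathcal K$.*
2. ***C** holds if and only if **H** holds, or $i\in\{13,15,20\}$ and $j\in\mathcal K$, or $(i,j)=(20,5)$.*
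3. ***M2** holds if and only if **H** holds, or $i\in\mathcal E$, or $j\in\mathcal E\cup\mathcal K$, or $(i,j)$ is $(16,20)$, $(24,20)$ or $(26,26)$.*
4. ***M1** holds if and only if the pair is listed in Table 2.*

**Table 2. Admissible procedures satisfying M1**

| Stage 1 | Stage 2 |
|---|---|
| 7, 8, 22 | all |
| 2, 3, 4 | all except 5, 6, 9, 10, 11, 21 |
| 23 | all except 5, 6, 9, 10, 11 |
| 20 | all except 2, 3, 4, 6, 11, 22, 26 |
| 12 | 27, 28 |
| 13 | 1, 15, 17, 25, 27, 28 |
| 15, 21 | 1, 19 |
| 14, 17 | 1, 12, 19 |
| 16, 26, 27, 28 | 1, 19, 20 |
| 18 | 1, 12, 15, 17, 19, 20 |
| 24 | 1, 15–20, 23–25 |
| 25 | 1, 16, 19, 20, 24 |

Two groups of entries appear in [2] with both signs. Of these, **M1** fails on $\{23,24,25\}\times\{9,10\}$ and **M2** holds on $\{9,10\}\times\{11\}$. Table 3 lists the entries that the theorem reverses, and all other entries are confirmed. (The fourth column of the printed table repeats the label **H**; we read it as **ACA**.) Reversals that involve rules 5, 14, 21 or 26 are relative to the Notes.

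**Table 3. Corrections to Table 4 of [2]**

| Condition | Printed "+", but fails | Printed "–", but holds |
|---|---|---|
| **H** | (13,1), (20,1), {15,16,18}×{1,19} | |
| **C** | {16,18}×{1,19}, (17,12) | (20,5) |
| **M2** | | (16,20), (24,20), (26,26) |
| **M1** | {2,3,4}×{21}, (12,26), {13}×{16,18,21,23,24,26}, {15,16}×{12}, {15,16,17,18}×{16,18}, {24,25}×{2,3,4,7,8,12,13,14,21,22,26,27,28}, {25}×{15,17,18,23,25}, {26,27,28}×{12,13} | {14,21}×{1,19}, (14,12), {18}×{15,17,20}, (20,5) |

Appendix 1 contains the proof.

## Conclusion

The qualitative finding of [2] stands: under the stated conventions, two-stage procedures rarely satisfy the rationality conditions. Most corrections concern monotonicity. Two monotone rules need not have a monotone superposition, since a lift can remove from the first-stage choice an alternative that helped the winner at the second stage.

## Appendix 1. Properties of two-stage choice procedures

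Write $S=F_i(X)$. Rule 28 is identified with rule 27. Unless stated otherwise, examples have $q=k=2$, constant $\varphi$, arcs of weight 1, and all unlisted pairs tied. An arrow between sets stands for all arcs between them.

### 1. Small presentations and three constructions

Replicating the whole profile affects no rule. The following facts are immediate from Table 1.

**(a)** Every rule fixes singletons. From a pair $u\to v$, rules 4 and 26 choose both alternatives and all other rules choose $\{u\}$. Hence $G(\{u,v\})=\{u\}$ if $i\ne4,26$.

**(b)** From a tied pair, and from the *symmetric profile* $abc,bca,cab$, the rules in $\mathcal P\cup\mathcal B\cup\mathcal M$ choose everything and those in $\mathcal E\cup\mathcal K$ choose nothing.

**(c)** The rules in $\mathcal B\cup\mathcal M\cup\{20\}$ depend only on margins and choose all of an arcless set. Except for rule 7, they choose only the Condorcet winner when one exists. The rules in $\mathcal M$ choose all of a directed cycle, and so do those in $\mathcal B$ if the weights are equal.

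**(d)** From the path $x\to a\to b$, rule 12 chooses everything, rule 17 chooses $\{x,b\}$, and rules 16, 18, 24 choose $\{x,a\}$. The other rules in $\mathcal B\cup\mathcal M\cup\{20\}$ choose $\{x\}$.

**(e)** A source is a stable set by itself, and it belongs to every stable set containing an alternative that it beats. Rules 14 and 21 therefore reject everything beaten by a source.

**Lemma 1** (after McGarvey). *Every oriented graph with positive integer weights is realized by a profile whose margins are twice the weights. The profile can be chosen so that prescribed even increases of the margins $m(x,\cdot)$ are realized by a lift of $x$.*

*Proof.* Let $R$ list the remaining alternatives and let $\bar R$ be its reverse. For each unit of weight on $u\to v$, take the orders $uvR$ and $\bar Ruv$. For each increase of $m(x,y)$ by 2, include $yxR$ and its reverse, and let the lift turn $yxR$ into $xyR$. ∎

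**Lemma 2.** *Let $j\in\mathcal P\cup\mathcal E$, and let $x$ belong to a triple $Y$. Without changing any margin, one can arrange that $x\notin F_j(Y)$. If $x$ beats a member of $Y$, one can instead arrange that $F_j(Y)=\{x\}$.*

*Proof.* For rule 26, choose $\varphi$. Otherwise add $N$, $2N$ and $3N$ pairs of mutually reverse orders, with the three members of $Y$ as the respective middle elements on $Y$. This adds $5N,4N,3N$ first places and the same numbers of last places. For large $N$ there is no majority winner, and both counts follow any prescribed strict ranking. We can thus prescribe the winner of rules 2, 3, 4, 22, and the alternative deleted first by rules 5, 6, 11. ∎

**Lemma 3.** *Take a profile on $Y$ and a lift. Suppose each member of $Y$ is first in some order untouched by the lift, and last in some such order. For $i\in\{2,3,23,24,25\}$, one can replicate the profile and add alternatives so that $S=Y$ and the lift changes no comparison with a new alternative. For $i=2,3$, also $S'=Y$.*

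For profiles from Lemma 1, the hypothesis can be met by adding reversed pairs.

*Proof.* For $i=3$, put one new alternative last in every order. For $i=2$, double the profile and reserve, for each $y\in Y$, two untouched orders headed by $y$. Put a separate new alternative on top of every other order. In each order, the remaining new alternatives go below $Y$.

For $i=23,24,25$, we first show that arcs at new alternatives can be prescribed freely. Take two copies of the profile. Put the new alternatives above $Y$ in an order $R$ in one copy, and below $Y$ in the order $\bar R$ in the other. All new margins vanish. For a suitable $R$, any given pair involving a new alternative is adjacent in an untouched order, in whichever direction we wish. Swapping that pair creates exactly one arc. Use one such double copy for each required arc.

For rules 23 and 24, let each $y\in Y$ beat enough new alternatives of its own to make all scores in $Y$ equal and positive. For rule 25, add a regular tournament with in-degree greater than $|Y|$, and arcs from it that bring every in-degree in $Y$ to $|Y|$. ∎

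### 2. The conditions that hold

**Lemma 4.** *All rules except possibly 5, 6, 9, 10, 11, 21 satisfy **M1**. If $i\in\{2,3,4,7,8,12,13,20,22,\dots,27\}$ and $x\in S$ is lifted, then $x\in S'\subseteq S$.*

*Proof.* A lift can only improve the scores and contours of $x$, and only worsen those of others. For rule 26 the score is $\varphi(u)-V(X)$. This settles all the rules concerned except 12–14.

For rules 12–14, a dominant, undominated or stable set containing $x$ remains so after the lift. Such a set after the lift that avoids $x$ had the property before. Hence an old minimal set containing $x$ contains a new minimal set, which must contain $x$.

For rule 12, dominant sets are nested and $S$ stays dominant, so $S'\subseteq S$. For rule 13, the minimal sets are the strong components with no entering arc. The new one containing $x$ lies in $S$, since $S$ stays undominated. The other new ones were such components before. ∎

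**Lemma 5.** *For $i=14,21$ we have $F_{12}(S)=S$.*

*Proof.* Suppose $T\subsetneq S$ is dominant in $S$. Take a minimal stable set $Q$ that meets $S\setminus T$, and put $R=(X\setminus S)\cup(Q\cap T)$.

Each $t\in T\setminus Q$ beats a member of $Q$, so a path of length at most $k$ leads from $Q$ to $t$. No arc goes from $S\setminus T$ to $T$. The path therefore starts in $Q\cap T$ or visits $X\setminus S$ after its first vertex. Thus all of $T$ is within distance $k$ from $R$. Whether or not $Q\cap T$ is empty, some member of $T$ is within distance $k-1$, so $S\setminus T$ is within distance $k$ too.

Hence $R$ is non-empty and stable. A minimal stable subset of $R$ lies in $S$, and so in $Q\cap T\subsetneq Q$, a contradiction. ∎

***2.1 Second stage in $\mathcal K$.*** For $i\in\{13,14,15,17,20,21\}$, an alternative $x$ is a Condorcet winner of $S$ only if $S=\{x\}$. This happens exactly when:

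- $i=13$: $x$ is a source from which everything is reachable;
- $i=15,20$: $x$ is the only source;
- $i=17$: $x$ is a Condorcet winner of $X$;
- $i=14,21$: $x$ is a source and no stable set avoids $x$.

For rules 13 and 20 this is clear. For rules 15 and 17, let $x$ be a Condorcet winner of $S$. Each $v\notin S$ is eliminated by some $s\in S$. If $s\neq x$, then $x\in D(s)\subset D(v)$. If $s=x$, then $v$ does not beat $x$, and for rule 17 even $x\to v$. So $x$ is a source, and for rule 17 a Condorcet winner of $X$. When sources exist, rule 15 chooses exactly them. For rules 14 and 21 use Lemma 5, noting that $X\setminus\{x\}$ is stable if $x$ is beaten.

All four properties survive a lift of $x$; for the last, no path from another alternative passes through the source $x$. The first three survive unions of presentations, and the third survives passing to subsets. This gives the asserted cases of **M1**, **C** and **H** for these $i$.

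For $i=16,18$, lifting a Condorcet winner $x$ of $S$ leaves the contours of the other members of $S$ unchanged. Outsiders stay eliminated, so $x\in S'\subseteq S$. Whenever this inclusion holds, a second stage 1, 19 or 20 keeps $x$. This proves **M1** for $\{16,18\}\times\mathcal K$. It also proves **M1** for $j\in\{1,19,20\}$ and every $i$ listed in the second part of Lemma 4.

***2.2 The core.*** By (c), $(20,j)$ is the core itself for $j\in\mathcal B\cup\mathcal M\cup\{20\}$. The core satisfies **H**, **C** and **M1**. Also $(20,5)=(20,1)$, since two or more pairwise tied alternatives have no majority winner.

For $i=16,18$, anything beaten in $X$ is beaten by a member of $S$. Hence $(i,20)$ chooses $F_i(X)\cap F_{20}(X)$ and satisfies **M1**.

***2.3 Condition M2.*** It follows from **H**, and it is vacuous if $i\in\mathcal E$ or $j\in\mathcal E\cup\mathcal K$. In the three remaining cases, delete $y$, where $x,y\in G(X)$.

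- For $(16,20)$, $y$ is a source, so no lower contour $L$ changes.
- For $(24,20)$, $x\sim y$. Thus $x$ keeps its score, and the new first-stage choice contains $x$ and lies in $S$.
- For $(26,26)$, $\varphi(y)$ is at least both means, and newcomers to the first-stage choice lie below both. Neither mean increases.

***2.4 Condition M1 after a rule based on scores.*** For $i=7,8,22$, moving $x\in S$ up in any order makes it the only first-stage winner. Increasing $\varphi(x)$ alone is harmless.

For $i=2,3,4,23$, a lift either makes $x$ the only winner or changes no score. Any monotone second stage therefore keeps $x$. For $i=23$, unchanged scores mean an unchanged graph, so $j=21$ is covered too.

For $i=24,25$ and $j\in\mathcal M$, split the change of the graph into deletions of arcs $y\to x$ and additions of arcs $x\to y$.

For $i=24$, an addition makes $x$ the only winner, and a deletion gives $S'=S\setminus\{y\}$. Since $y$ beat $x$, any alternative that eliminates or outscores $x$ on $S'$ under rules 15–18 or 23–25 already did so on $S$.

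For $i=25$, a deletion makes $x$ the only winner, and an addition gives $S'=S\setminus\{y\}$ with $y\notin L(x)$. The same conclusion follows for rules 16 and 24.

***2.5 Condition M1 for $i=12,13$ and $j=15,17,25,27$.*** No arc enters $S$ or $S'$ from outside. Their members therefore have the same entering arcs as in $X$, and these four rules compare alternatives by entering arcs only. For rule 27, note that neither set has a Condorcet winner unless it is a singleton, so the score is the largest defeat, or zero if there is none. By Lemma 4, $x\in S'\subseteq S$. Any alternative that displaces $x$ after the lift would thus have done so before.

***2.6 Condition M1 for $(17,12)$, $(18,12)$, $(18,15)$, $(18,17)$.*** For $i=17$, write $u\succeq v$ if $u=v$ or $u$ eliminates $v$. For $i=18$, write $u\succeq v$ if $D(u)\subseteq D(v)$ and $L(u)\supseteq L(v)$. Each relation is a preorder whose maximal elements form $S$, and it implies $D(u)\subseteq D(v)$. Lift $x\in G(X)$, so that $x\in S'$. We use the following fact.

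(∗) *If $t$ beats $x$ after the lift, $v\in S\setminus\{x\}$ and $t\succeq'v$, then $t$ and $v$ had equal contours before the lift.*

Indeed, the contours of $t$ are unchanged. Those of $v$ change only at $x$, and $x\in L(t)$. Hence $t\succeq v$, while $v$ is maximal.

Let $j=12$, and suppose $x\notin T=G'(X)$. Let $T^*$ consist of the members of $S$ that some member of $T$ did not beat before the lift. Then $x\notin T^*$. The set $T^*$ is non-empty, since it contains any $v\in S$ with $v\succeq t$ for some $t\in T$.

For $v\in T^*$, choose $t\in S'$ with $t\succeq'v$. Then $t\in T$, since otherwise $T\subseteq D'(t)\subseteq D'(v)$. By (∗), $v$ beat all of $S\setminus T^*$. So $T^*$ was dominant in $S$, contradicting $x\in G(X)$.

Now let $i=18$ and $j\in\{15,17\}$. Suppose $v\in S'$ eliminates $x$ at the second stage after the lift. Choose $u\in S$ with $u\succeq v$. We show that $u$ eliminated $x$ at the second stage before the lift.

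Let $a\in S$ beat $u$. Then $a$ beats $v$, so $a\ne x$. Choose $t\in S'$ with $t\succeq'a$. After the lift $t$ beats $v$, and hence $x$. By (∗), $a$ had the same contours as $t$, so $a$ beat $x$. Thus $D(u)\cap S\subseteq D(x)\cap S$.

For strictness, take $b\in S'$ that beats $x$ but not $v$ after the lift, and take $a\in S$ with $a\succeq b$. Then $a$ beat $x$. If $a$ also beat $u$, the alternative $t$ just constructed would satisfy $t\succeq b$, and strictly so because $t$ beats $v$. The lift changes the contours of neither $t$ nor $b$, so this contradicts $b\in S'$.

Finally, for $j=17$, $v\to x$ implies $u\to x$.

All positive assertions are now proved. The remaining sections concern only admissible pairs for which the theorem asserts failure.

### 3. First stages 4 and 26

Every counterexample for $(2,j)$ gives one for $(4,j)$. Double the profile, put $q-1$ separate new alternatives on top of each order, and put all other new alternatives at the bottom. If $N$ is the set of new alternatives, then $F_4(Y\cup N)=F_2(Y)$ for every non-empty set $Y$ of old ones. Also $F_{22}(X\cup N)=F_{22}(X)$. So it suffices to add $N$ to every presentation, and from now on $i\ne4$.

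For $i=26$ and $j\ne26$, take the single order $ba\tilde ac$ and $\varphi(a,\tilde a,b,c)=(2,2,1,0)$. Then $b$ is chosen from $\{a,b,c\}$ and from $\{\tilde a,b,c\}$. It is not chosen from their union or from $\{a,b\}$. This violates **C**, **H** and **O**. Increasing $\varphi(c)$ to $1/2$ makes the choice from $\{a,b,c\}$ equal to $\{a\}$, which violates **SM**.

For $(26,26)$ the same examples work after adding $d$ with $\varphi(d)=-3$ to every presentation. Moreover, increasing $\varphi(b)$ to $3/2$ removes $b$ from the choice from $\{a,b,c,d\}$, which violates **M1**.

For **M2**, take the orders $uvabc$, $uvbac$ and $\varphi(a,b,u,v,c)=(7,2,1,1,-1)$. The choice is $\{a,b\}$. Without $a$, the first stage gives $\{u,v,b\}$ and the second rejects $b$.

For **NC**, take the orders $abc,abc,bca$ and $\varphi(a,b,c)=(1,0,0)$. Then $G(X)=\{a\}$, while $F_{22}(X)=\{b\}$.

Except in Section 7, we may now also assume $i\ne26$.

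### 4. Strict monotonicity and the non-compensatory condition

On the profile $acb,abc,bca$ of [2, §29.7], $S=\{a\}$ for all $i\ne3$. For $i=3$, the same holds on $cab,abc,bac$. In each case a lift of $c$ produces the symmetric profile, where $G'(X)$ is $X$ or $\emptyset$. So **SM** fails.

On the profile $abc,abc,bca$ of [2, §29.8], $F_{22}(X)=\{b\}$, whereas $a\in G(X)$ for $i\ne3,22$. For $i=3,22$, take
$$abcdef,\quad bcdfae,\quad cefabd,\quad deabcf,\quad fabcde.$$
Here $S=F_{22}(X)=\{a,b,c\}$. The restricted profile is $3\cdot abc,\ bca,\ cab$, and every rule rejects $c$ from it (for rule 26, make $\varphi(c)$ least). So **NC** fails.

### 5. Monotonicity condition 2

If $i,j\in\mathcal P\cup\mathcal B\cup\mathcal M$, everything is chosen from the symmetric profile, and (a) violates **M2**.

For $i=20$ and $j\in\mathcal P$, take $y\to\{u,v\}$ and an isolated $x$, with $\varphi(x)=\varphi(y)$. Both $x$ and $y$ are chosen. By Lemma 2 we can have $x$ rejected from $\{x,u,v\}$.

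It remains to treat $j=20$. Let $\Theta_0$ be the graph
$$w_r\to y_r,\qquad \{y_{r+1},w_{r+1}\}\to w_r\qquad(r\in\mathbb Z/3).$$
Rules 15, 17 and 25 choose $\{y_0,y_1,y_2\}$ from it. For $i=15,25$, deleting $y_1$ lets $w_0$ pass the first stage, so $y_0$ is rejected.

In each example of Table 4, both $x$ and $y$ are chosen, and $x$ is rejected once $y$ is deleted.

**Table 4. Failures of M2 for $j=20$**

| $i$ | Profile or graph | $S$ | $F_i(X\setminus\{y\})$ |
|---|---|---|---|
| 2 | $3\cdot xwy,\ 3\cdot ywx,\ wxy,\ wyx$ | $x,y$ | $w$ |
| 3, 22 | $3\cdot wxy,\ 3\cdot wyx,\ 2\cdot xyw,\ 2\cdot yxw$ (from [2]) | $x,y$ | $w$ |
| $\mathcal B$ | $x\xrightarrow{3}a\xrightarrow{2}y\xrightarrow{3}b\xrightarrow{2}x$ | $x,y$ | $b$ |
| 14, 17, 21 | $x\to a\to b\to x,\ y\to b$ | $x,y,a$ | $x,a,b$ |
| 18, 23 | $x\to a,\ y\to v\to\{a,b\}$ | $x,y,v$ | $v$ |

### 6. Heredity, outcast and Arrow's choice axiom

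Since **ACA** implies **O**, it suffices to treat **H** and **O**.

Both fail if $G(X)=\{x\}$ on a cycle $x\to z\to y\to x$, because $G(\{x,y\})=\{y\}$. Any rule in $\mathcal P\cup\mathcal E$ can be made to choose $\{x\}$ there by Lemma 2. The rules in $\mathcal B$ do so for the weights $5,5,4$. This settles $i\in\mathcal P\cup\mathcal E\cup\mathcal B$. By (c), it also settles $i\in\mathcal M$ with $j\in\mathcal P\cup\mathcal E\cup\mathcal B$.

*The remaining cases of **H**.* If **M2** fails, so does **H**. For $i\in\mathcal M\setminus\{12,17\}$ or $i=20$, and $j\in\mathcal K\cup\mathcal E$, the path (d) gives $G(X)=\{x\}$ but $G(\{x,b\})=\emptyset$. For $(16,20)$ and $(24,20)$, take $x\to a$, $y\to b$. Then $x$ is chosen, but is rejected once $a$ is deleted.

*The remaining cases of **O**.* If $i=20$, or if $i\in\mathcal M$ and $j\in\mathcal K\cup\{20\}$, nothing is chosen from a 3-cycle. This violates **O** by (a).

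Let $i,j\in\mathcal M$ with $i\ne17$. On the path (d), $G(X)\subseteq\{x,a\}$. So **O** gives $G(X)=G(\{x,a\})=\{x\}$, and then $G(\{x,b\})=\{x\}$, contrary to (b).

For $i=17$ and $j\in\mathcal M$, take $a\to b\to c\to d\to e\to f$. Repeated application of $F_{17}$ deletes $b$, then $d$, then $f$. So **O** would give $G(X)=G(\{a,c,e\})=\{a,c,e\}$. But on $S=X\setminus\{b\}$, rules 12, 16, 18, 24 choose $d$, rule 17 chooses $f$, and the other rules in $\mathcal M$ reject $e$.

### 7. Monotonicity condition 1

***7.1 Elimination rules.*** In each of the following examples, a lift of $x$ changes the choice from $\{x\}$ to $\{y\}$ and preserves the majority graph.

- Rules 5, 6: in $6\cdot xzy,\ 6\cdot zyx,\ 5\cdot yxz$, turn two orders $zyx$ into $xzy$.
- Rule 11: in $5\cdot xzy,\ 2\cdot zyx,\ 4\cdot yxz,\ 2\cdot yzx$, turn both orders $yzx$ into $yxz$.
- Rules 9, 10: in $y\xrightarrow{1}x\xrightarrow{2}z\xrightarrow{4}y\xrightarrow{4}s\xrightarrow{1}z$, increase the weight of $x\to z$ to 8.

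In the first two, the graph is $x\to z\to y\to x$, and the first deletion changes from $y$ to $z$. In the third, the Borda scores of $(x,y,z,s)$ change from $(1,1,1,-3)$ to $(7,1,-5,-3)$, in units of weight. Before the lift, $s$, $y$, $z$ are deleted in turn. After it, $y$ is a Condorcet winner among the survivors of the first round.

This settles $i\in\{5,6,9,10,11\}$. For $j$ in this set, it also settles $i\in\{12,\dots,18,21\}$, since these rules choose all of each graph. Lemma 3 extends it to $i\in\{2,3,23,24,25\}$.

For $(20,6)$ and $(20,11)$ take, respectively,
$$xtyz,\ ztyx,\ xzty,\ yzxt\qquad\text{and}\qquad tyxz,\ yxzt,\ zxty,\ zxty.\tag{1}$$
The triple $\{x,y,z\}$ is arcless, and $x$ is chosen from it. Swapping one adjacent pair $yx$ reduces its core to the tied pair $\{x,z\}$, from which nothing is chosen.

***7.2 Second stage in $\mathcal P$.*** For each first stage concerned, some lift of $x$ turns $S=\{x,y,z,w\}$ into $S'=\{x,z,w\}$:

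- $i=13,14,15,17,20,21,25,27$: add $x\to y$ to the arcless graph;
- $i=12$: add $x\to y$ to $\{z,w\}\to y$;
- $i=16,18$: delete $y\to x$ from $x\to z\to\{y,w\}\to x$;
- $i=24$: delete $y\to x$ from $x\to z\to w\to y\to x$;
- $i=26$: let $\varphi$ be 0 at $y$, 1 on the rest of $S$, and $1-|S|$ at one extra alternative; then increase $\varphi(x)$ by 1.

For $j=26$ and $i\ne26$, take $\varphi(x,y,z,w)=(0,-2,1,1)$. For the other $j$, add many copies of one of the following two profiles, in which all margins are zero.

For $j=2$, use
$$2\cdot xzwy,\quad 2\cdot ywzx,\quad xyzw,\quad wzyx,\quad wxyz,\quad zyxw.$$
The first places of $(x,y,z,w)$ number $(3,2,1,2)$. Without $y$, those of $(x,z,w)$ number $(3,1,4)$.

For $j=3,4,22$, use
$$yxzw,\quad wxzy,\quad zxyw,\quad wyzx,\quad 2\cdot yxwz,\quad 2\cdot zwxy.$$
The last places number $(1,3,2,2)$ and the top-two places $(5,4,3,4)$. Without $y$, the last places number $(3,3,2)$.

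In each case $x$ is chosen from $S$ and rejected from $S'$.

***7.3 The remaining pairs.*** In each line of Table 5, the listed second stages choose $x$ from $S$ and reject it from $S'$. The column "Lift" gives the new relations of $x$, which Lemma 1 realizes. The graph $\Theta$ is $\Theta_0$ together with $\{y_0,y_1,y_2\}\to x$.

**Table 5. Failures of M1**

| № | $i$ | Graph | Lift | $S$ | $S'$ | $j$ |
|---|---|---|---|---|---|---|
| 1 | 26, 27 | $x\to a\to b\to x$ | $x\xrightarrow{2}a$ | $x,a,b$ | $x,b$ | $\mathcal B,\mathcal M,\mathcal E$ |
| 2 | 16 | $x\to a\to b\to\{x,c\}$, $d\to x$ | $x\to\{b,c\}$ | $x,a,b$ | $x,d$ | $\mathcal B,\mathcal M$ |
| 3 | 15, 17, 25 | $x\to a\to b\to c\to x$ | $x\to b$ | all | $c,x,a$ | 7, 8, 13–15, 17, 21, 23, 25, 27 |
| 4 | 15, 17 | $x\to a\to b\to c$, $\{b,c\}\to\{d,e\}\to x$, $d\to a$ | $x\sim e$, $x\to c$ | $x,a,b,c$ | all but $a$ | 16, 18, 20, 24 |
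| 5 | 15 | $\Theta$, $w_0\to a$ | $x\to a$ | $x,a,y_0,y_1,y_2$ | $x,y_0,y_1,y_2$ | 12 |
| 6 | 18 | $x\to a\to b\to x$, $\{a,b\}\to\{c,d\}$, $c\xrightarrow{2}x$, $d\to x$ | $x\to b$ | $x,a,b$ | all but $b$ | 7, 8, 23–25, 27 |
| 7 | 18 | $x\to a\to b\to x$, $c\to d\to e$ | $x\to b$ | all but $e$ | $x,c,d$ | 16, 18 |
| 8 | 18 | $x\to a\to y\to\{x,b\}$, $b\to c\to d\to b$, $c\to y$, $b\to x$ | $x\sim y$ | all | all but $y$ | 13, 14, 21 ($k=3$) |
| 9 | 14 | $x\to a\to b\to x$, $s\to b$, isolated $t$ | $x\to s$ | all but $b$ | all | 15, 20, 25, 27 |
| 10 | 14 | $x\to\{a,c\}\to b\to x$, $a\to d\to x$, $b\to e\to a$, $s\to\{c,d,e\}$ | $x\sim d$ | $s,x,a,b$ | $s,x,b$ | 7, 8, 13, 14, 16–18, 21, 23, 24 |
| 11 | 21 ($k=3$) | $a\to b\to c\to x\to d\to e\to a$, $b\to x$, $s\to\{b,c,d,e\}$ | $x\to e$ | $s,x,a$ | $s,a$ | $\mathcal B,\mathcal M$, 20 |
| 12 | 12 | $a\to b$, $\{a,b\}\to\{c,d\}$, $x\xrightarrow{4}c$ | $x\to d$ | all | $x,a,b$ | 7, 8 |
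| 13 | 13 | $a\to b\to\{c,x\}\to a$, $c\to x\to\{d,e,f\}\to g\to x$ | $x\sim g$ | all | $x,a,b,c$ | 7, 8, 16, 18, 23, 24 |
| 14 | 2, 3, 13 | $a\to b\to c\to a$, $\{a,c\}\to x\to d\to e\to a$ | $x\to e$ | all | all | 21 |
| 15 | 24 | $\{a,x\}\xrightarrow{3}b\xrightarrow{3}y\xrightarrow{3}a$, $\{a,y\}\to x$ | $x\sim y$ | all | $x,a,b$ | 7, 8, 12–14, 21 ($k=3$), 27 |
| 16 | 25 | $\{a,x\}\to b\to y\to a\to x$ | $x\to y$ | all | $x,a,b$ | 12, 18 |

Here "all" means the displayed vertices. Lines 15 and 16, and line 14 for $i=2,3$, are embedded by Lemma 3. In line 1, use Lemma 2 for $j\in\mathcal E$, and for $i=26$ remove $a$ by the construction of 7.2.

The entries follow from (a)–(e) and from reading off contours, scores or strong components. Only the following stable sets need comment.

- *Line 8.* Initially $\{x,y,c\}$ is minimal for $k=1$, and $\{x\}$ is stable for $k=3$. In $S'$, a stable set containing $x$ meets the cycle $b,c,d$. Its intersection with that cycle is already stable.
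- *Line 9.* The minimal sets are initially $\{s\}$, $\{t\}$, $\{x,a\}$. After the lift, $\{t\}$, $\{x,a\}$, $\{x,s\}$ and $\{x,b\}$ are minimal.
- *Line 10.* By (e), a minimal set other than $\{s\}$ lies in $\{x,a,b\}$. In it, $b$ requires $x$ because of $c$, $x$ requires $a$ because of $d$, and $a$ requires $b$ because of $e$. The lift removes the second requirement, and $\{x,b\}$ becomes the only such set.
- *Line 11.* A minimal set other than $\{s\}$ lies in $\{x,a\}$. This pair is stable. Initially neither singleton is, since the distances from $a$ to $e$ and from $x$ to $b$ are 4. After the lift $\{a\}$ is stable, while the distance from $x$ to $c$ is 4.
- *Line 14.* Initially $\{x,a\}$ is minimal. Since $c\to x$, every stable set containing $x$ contains $a$, $b$ or $c$. After the lift each of these is stable by itself.
- *Line 15.* Initially $\{x,y\}$ is minimal for $k=1$, and $\{x\}$ is stable for $k=3$. In $S'$, $a$ is a Condorcet winner.

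Together, 7.1–7.3 and Section 3 cover every admissible pair absent from Table 2.

### 8. Concordance

***8.1 First stage in $\mathcal P\cup\mathcal E\cup\mathcal B$.*** By (a), **C** forces a Condorcet winner of a triple to be chosen. Lemma 2 refutes this for $i\in\mathcal P\cup\mathcal E$.

For $i\in\mathcal B$, take
$$x\xrightarrow{5}z\xrightarrow{5}y\xrightarrow{4}x,\qquad x\xrightarrow{1}s,\qquad y\xrightarrow{2}s\xrightarrow{6}z.$$
Every rule in $\mathcal B$ chooses $\{x\}$ from $\{x,y,z\}$ and from $\{x,s\}$. From the union, rules 7, 8, 27 choose $\{s\}$, and rules 9, 10 choose $\{y\}$. The same example settles $i=12$ with $j\in\mathcal B$.

***8.2 First stages 23–25.*** Let $T$ be the tournament $x\to z\to y\to x$, $x\to s\to\{y,z\}$. Here $S=\{x,s\}$, so $x$ is chosen. Glue two copies of $T$ at $x$, and let the vertex $s$ of one copy beat the three other vertices of the second. Now $s$ has five wins and one loss, while $x$ has four wins and two losses. So $x$ is rejected from the union.

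It remains to consider $i\in\{12,\dots,18,20,21\}$.

***8.3 Second stage in $\mathcal P$.*** On arcless graphs $G=F_j$. For $j\ne26$, an alternative $x$ is chosen from tied pairs, but by Lemma 2 it can be rejected from an arcless triple. For $j=26$, use $\varphi=(2,2,1,0)$ as in Section 3.

***8.4 Second stage in $\mathcal E$.*** For $i=20$, use the profiles (1). The alternative $x$ is chosen from $\{x,y,z\}$ and from $\{x,t\}$, but the core of the union is the tied pair $\{x,z\}$.

For $i\ne20$, take $T$. By Lemma 2, make $x$ win the cycle $\{x,y,z\}$ and make $s$ win the cycle $\{x,y,s\}$. Both can be done at once. Match the two lists of reversed pairs, merge the matched orders that put $x$ above $y$, and add each merged order together with its reverse. Since $x\to s\to z$, condition **C** would put both $x$ and $s$ in $G(T)$. But $G(T)$ has at most one element.

***8.5 Second stage in $\mathcal K$, with $i=14,16,18,21$.*** By (d), $x$ is chosen from the paths $x\to a\to b$ and $x\to c\to d$. In their union, add $b\to\{c,d\}$ and $d\to a$. Then $\{b,d\}$ is stable, and no other lower contour contains $L(b)$. So $S$ contains $b$ or $d$. Both are tied with $x$, so $x$ is rejected.

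***8.6 Second stage in $\mathcal B\cup\mathcal M\cup\{20\}$.*** For $i=17$, (d) and (c) show that $x$ is chosen from each path $w_r\to y_r\to x$ in $\Theta$. On the union of these three presentations, $S=\{y_0,y_1,y_2,x\}$, and the second stage rejects $x$.

For $i=13,14,15,16,18,21$, start with $x\in G(Y)$. Add an alternative $t$ that is tied with $x$ and beats the rest of $Y$. Then $x\in G(\{x,t\})$. However, $x\notin F_i(Y\cup\{t\})$ in each of the following cases:

- $i=13,15$, and $x$ is beaten in $Y$;
- $i=16,18$, and $x$ is not a Condorcet winner of $Y$;
- $i=14,21$, and $\{x\}$ is not stable in $Y$ (by (e)).

For $i=21$, take $Y$ from line 11 of Table 5, before the lift. For the other $i$ and $j\ne20$, take a 3-cycle. For $j=20$, take the graph of line 9 if $i=14$, that of line 4 if $i=15$, and a tied pair if $i=16,18$.

This completes the proof of the theorem. ∎
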